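# Many-Armed Dueling Bandits: Optimal and Adaptive Regret for Learning from Heterogeneous Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dueling bandits with too many arms to try. The learner samples arms from a base distribution and must have small regret against all but an $\alpha$-fraction of them. With numerical rewards, the optimal regret is $\tilde\Theta(\sqrt{T/\alpha})$. We prove that it becomes $\tilde\Theta(\alpha^{-1/3}T^{2/3})$ when each duel is decided by a random member of a population of users, each holding a ranking of the arms. Thus disagreement among perfectly rational users breaks the reduction of dueling bandits to multi-armed bandits.

Our main result is that *the learner need not know how much the users disagree*. One efficient algorithm, given only $\alpha$ and $T$, adapts to a scale-sensitive dimension of any fixed preference matrix. Up to logarithms, it is simultaneously minimax optimal for transitive preferences, for preferences of unknown rank, and for populations. No bound depends on the number of arms.

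## 1 Introduction

Comparisons are a common way to collect human feedback on generated text, designs or policy proposals. These applications have two features that the classical theory handles poorly. The candidates come from a generator and cannot be enumerated. The judges also disagree, so their aggregate preferences can contain cycles even when every judge is consistent.

**Many-Armed Dueling Bandits.** In each of $T$ rounds, the learner compares two arms and sees the winner. It can draw new arms from a base distribution $\mu$. A single outstanding arm may never be drawn, so we ask for small regret against all arms outside a set of $\mu$-mass $\alpha$.

**Related Works.** Much of the dueling bandit (DB) literature assumes $K$ arms and a Condorcet winner (Yue et al., 2012; Komiyama et al., 2015). Ailon et al. (2014) proposed letting two multi-armed bandit (MAB) algorithms play each other. This gives regret $\tilde O(\sqrt{KT})$ for arbitrary preferences (Dudík et al., 2015). Saha and Gaillard (2022) showed that the same reduction transfers gap-dependent, best-of-both-worlds and corruption guarantees. Balsubramani et al. (2016) and Ito et al. (2025) exploit sparse equilibria. All these bounds grow polynomially with $K$.

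Quantile benchmarks are standard for large sets of experts or arms (Chaudhuri et al., 2009; Roy Chaudhuri and Kalyanakrishnan, 2018). For games, the closest work is by Daskalakis et al. (2023). They subsample actions to find approximate equilibria against deviations of bounded density. Hosseini et al. (2026) solve games on sampled responses for inference-time alignment. Charikar et al. (2025) use the structure of ranking populations to construct small approximately dominating sets. To our knowledge, the following two questions have remained open.

**Unresolved Question #1.** Saha and Gaillard (2022) close by asking where reductions to MAB must fail. For many-armed MAB, it suffices to sample about $1/\alpha$ arms and ignore the rest. In self-play, however, the opponent depends on the sample, so an equilibrium of the sample can lose to arms outside it.

> *Are comparisons from a heterogeneous population harder to learn from than rewards, and if so, by how much?*

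**Unresolved Question #2.** The right number of sampled arms depends on the unknown preferences. Too many are expensive to explore, while too few give an exploitable strategy. In reward-based bandits, adaptation to unknown smoothness or dimension has a polynomial price (Locatelli and Carpentier, 2018; Zhu and Nowak, 2022).

> *Can one algorithm achieve the optimal rate for each preference structure without being told which one it faces?*

**Our Contributions.**

1. **The minimax rate for populations.** It is $\tilde\Theta(\alpha^{-1/3}T^{2/3})$. The lower bound loses no logarithm (Theorems 1 and 2).
2. **Adaptation at a logarithmic price.** One algorithm has regret $\tilde O(\inf_\varepsilon\{\varepsilon T+d(\varepsilon)/(\alpha\varepsilon)\})$ on every matrix, where $d$ is the unknown dimension of that matrix (Theorem 3).
3. **Simultaneous optimality.** This bound is tight up to logarithms for transitive, low-rank and population preferences (Corollary 1).
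4. **Optimal selection from a generator.** For populations, an $\varepsilon$-equilibrium against all distributions of density at most $C$ takes $\tilde\Theta(C/\varepsilon)$ arms and $\tilde\Theta(C/\varepsilon^3)$ duels (Corollary 2).

## 2 Problem Formulation

**Notations.** The arm set $\mathcal X$ is finite or countable. A *lottery* is a distribution on $\mathcal X$. A *sub-lottery* $u$ is a nonnegative measure of mass $|u|\le1$. Samples of arms are lists, and repeated arms count as distinct entries. We write $z_\pm=\max(\pm z,0)$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides powers of $\log T$.

We assume $T\ge2$ and $1/T\le\alpha<1$. Set $b=\lceil c_0\log T\rceil$ for a large universal constant $c_0$. An event is *negligible* if its probability is at most $(bT)^{O(1)}2^{-b}$. We discard only $(bT)^{O(1)}$ such events, so their union has probability at most $1/T$.

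**Setup.** Arm $x$ beats arm $y$ with a fixed unknown probability $P(x,y)$. The matrix $A=2P-1$ is skew-symmetric. We extend it bilinearly to measures, so $A(u,u)=0$. A duel $(x_t,x_t')$ returns a fresh sign $o_t$ with mean $A(x_t,x'_t)$. We consider three classes.

- *Transitive:* for all $x,y$, either $A(x,\cdot)\ge A(y,\cdot)$ pointwise or the reverse holds. Bradley–Terry models are examples.
- *Rank $r$:* the matrix $A$ has rank at most $r$. No features are given to the learner.
- *Population:* there is a random total order $\succ$ with $A(x,y)=\Pr(x\succ y)-\Pr(y\succ x)$. This includes all mixtures of Bradley–Terry models.

**Objective.** The regret against arm $y$ is that of Saha and Gaillard (2022), and we measure its upper quantile:
$$R_T(y)=\frac14\sum_{t=1}^T\big(A(y,x_t)+A(y,x'_t)\big),\qquad Q_T(\alpha)=\inf\{z:\mu(R_T>z)\le\alpha\}.$$
For uniform $\mu$ on $K$ arms and $\alpha<1/K$, this is $\max_yR_T(y)$.

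**Definition 1 (Dimension).** Let $U\subset\mathcal X$ be finite. A family $\mathcal S$ of subsets of $U$ is *$\varepsilon$-separating* if, for every sub-lottery $u$ on $U$ and every real $\theta$, some $S\in\mathcal S$ satisfies
$$\{y\in U:A(y,u)>\theta+\varepsilon\}\subseteq S\subseteq\{y\in U:A(y,u)>\theta\}.$$
Let $d(\varepsilon)$ be the least $d\ge1$ such that every nonempty finite $U$ has such a family with $\log_2|\mathcal S|\le d\log_2^2(2|U|)$. The function $d$ is nonincreasing.

## 3 Warm-Up: Self-Play on a Random Pool

**Main Ideas.** Our building block is Exp3.P (Auer et al., 2002) playing against itself. As suggested by Saha and Gaillard (2022), one copy draws both arms. We allow a measure $\nu$ of *forced* plays on arms outside the pool. We also double the usual confidence bonus, which guarantees that nearly optimal arms receive substantial weight.

> **Algorithm 1: Self-Play$(V,\gamma,\nu)$**
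>
> **Input:** a list $V$ of $N\le T$ arms, an accuracy $\gamma\le1/4$, and a measure $\nu$ on further entries with $|\nu|\le1/4$.
>
> Set $\eta=\gamma/(2N)$ and $n=\lceil6bN/\gamma^2\rceil$. For $t=1,\dots,n$:
>
> 1. Let $v_t(i)\propto\exp(\eta\sum_{s<t}\hat g_s(i))$ for $i\in V$.
> 2. Let $q_t=\gamma\,\mathrm{Unif}(V)+\nu+(1-\gamma-|\nu|)v_t$.
> 3. Draw $x_t,x'_t$ independently from $q_t$ and observe $o_t$.
> 4. Set $\hat g_t(i)=(o_t\mathbf 1\{x_t=i\}+2\eta)/q_t(i)$ for $i\in V$.
>
> Write $u_t=\frac1n\sum_{s\le t}q_s$. **Output** $u_n$.

**Lemma 1.** *Outside a negligible event, for all $t\le n$ and $i\in V$,*
$$A(i,u_t)\le8\gamma+2A(u_t,\nu)_+. \tag{1}$$
*If $\nu=0$, the output $p$ also satisfies, for all $i\in V$,*
$$A(i,p)+\frac{\gamma}{2Np(i)}\le8\gamma. \tag{2}$$

Inequality (2) is a form of inverse-gap weighting (Abe and Long, 1999). The next lemma transfers guarantees beyond the pool by the classical double-sampling argument.

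**Lemma 2.** *Let $V,V'$ be independent lists of $N\le T$ draws from $\mu$, and let $G$ be an independent list of at most $N$ arms. Let $\mathcal S$ be a $\gamma$-separating family as in Definition 1, chosen as a function of the set of arms in these lists. Put $B=\lceil b^2d(\gamma)\rceil$. Outside a negligible event:*

*(a) Every $Z=S\setminus S'$ with $S,S'\in\mathcal S\cup\{\emptyset\}$ satisfies $|V'\cap Z|\le2|V\cap Z|+B$.*

*(b) For every $\theta$ and every sub-lottery $u$ on $V\cup G$ with $A(\cdot,u)\le\theta$ on $V$, we have $\mu(A(\cdot,u)>\theta+\gamma)\le4B/N$.*

Thus $\tilde O(d(\gamma)/\alpha)$ arms suffice for accuracy $O(\gamma)$. The following theorem bounds the dimension.

**Theorem 1.** *For $0<\varepsilon\le1$, transitive matrices have $d(\varepsilon)=1$, rank-$r$ matrices have $d(\varepsilon)\le r+1$, and population matrices have $d(\varepsilon)\lesssim1/\varepsilon$. Every matrix has $d(\varepsilon)\lesssim1/\varepsilon^2$.*

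The last bound is the usual sparsification by sampling. The population bound improves on it quadratically, however many users there are. Appendix A contains the proofs for this section.

## 4 Where the Reduction from MAB to DB Fails

If users report ratings, a sample of $b/\alpha$ arms contains a top-$\alpha$ arm with high probability. Exp3.P on that sample has quantile regret $\tilde O(\sqrt{T/\alpha})$, even against an oblivious adversary. The next theorem rules out this rate for duels.

**Theorem 2.** *Let $\alpha\le1/100$, let $D\ge1$ be an integer, and let $0<\varepsilon\le1/(18\sqrt D)$. There are a finite arm set, a distribution $\mu$ and a family of matrices of rank at most $2D+2$ with the following property. Suppose an algorithm outputs a lottery $p$, and that it either*

- *always makes at most $D/(6400\alpha\varepsilon^2)$ duels, or*
- *always duels at most $D/(800\alpha)$ distinct arms.*

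*Then, for some matrix in the family, $\mu(A(\cdot,p)>\varepsilon/4)>\alpha$ with probability at least $1/15$. If $\varepsilon\le1/(33D)$, all these matrices are population matrices.*

**Main Ideas.** We hide slightly better arms, called needles, in $D$ separate groups. A lottery concentrated on needles loses to a constant fraction of a second family, the code arms. Any other lottery loses to many needles, unless its weights on the code arms predict where most needles lie. The learner must therefore solve a constant fraction of $D$ independent searches. See Appendix B for the proof.

## 5 Adaptive Dueling: One Algorithm for Every Preference Structure

**Theorem 3.** *For every fixed preference matrix and every $\mu$, with probability at least $1-1/T$, Algorithm 3 satisfies*
$$Q_T(\alpha)=\tilde O\left(\inf_{0<\varepsilon\le1}\left\{\varepsilon T+\frac{d(\varepsilon)}{\alpha\varepsilon}\right\}\right).$$
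*The algorithm uses only $\alpha$, $T$ and samples from $\mu$, and runs in time polynomial in $T$.*

**Main Ideas.** We enlarge the pool whenever held-out arms beat our play. But testing to accuracy $\varepsilon$ takes about $1/(\alpha\varepsilon^2)$ duels. Without transitivity, each could cost constant regret, since a test arm may tie with our lottery and lose badly to other arms. Paying this cost would prevent any rate below $T^{2/3}$. Three devices avoid it.

1. Test arms enter Algorithm 1 as forced plays, so the pool learns to offset them. The key step, Lemma 3 in Appendix C, shows that $\tilde O(d/\alpha)$ pool arms suffice for this too.
2. The resulting lottery contains the test arms and is safe to replay. We use it to monitor the next accuracy level in real time.
3. An arm that earlier lotteries beat by $\Delta$ is monitored only to accuracy proportional to $\Delta$. We pay for the possible error beforehand by replaying those lotteries, in the spirit of conservative bandits (Wu et al., 2016).

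Set $g=\lceil16b^5/\alpha\rceil$, $\varepsilon_j=2^{-j}$ and $\gamma_j=\varepsilon_j/100$.

An *auditor* $(G,\Delta,\pi)$ consists of a list $G$ of $g$ arms, numbers $\Delta(y)\in(0,1]$ for $y\in G$, and a lottery $\pi$ giving positive mass to each entry of $G$. Its length is
$$M=\max_{y\in G}\frac{2^{10}b}{\pi(y)\Delta(y)^2}.$$
To *audit* a run of Algorithm 1, follow each round $t$ by $k=\lceil M/n\rceil$ duels with first arm drawn from $\pi$ and second from $q_t$. Let $Z_t(y)$ be the sum of this run's audit outcomes so far with first arm $y$, divided by $kn\pi(y)$. Raise an *alarm* if more than $b$ entries of $G$ have $Z_t(y)>\Delta(y)/8$. Audit outcomes are never fed to Algorithm 1.

> **Algorithm 2: Attempt$(j,m)$**
>
> 1. Draw fresh lists $V$ of $N=mg$ arms and $G$ of $g$ arms. Set $S=G$.
> 2. Let $p$ be the output of Self-Play$(V,\gamma_j,0)$, and let $n$ be its length.
> 3. For $\Delta=1,\frac12,\dots,\varepsilon_j$:
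>    - Let $\nu$ put mass $\gamma_j/(bN\Delta)$ on each entry of $S$. Let $p^\Delta$ be the output of Self-Play$(V,\gamma_j,\nu)$.
>    - Play $bn$ duels of $p^\Delta$ against $p$. Estimate $A(y,p)$ for $y\in S$ by importance weighting.
>    - Remove from $S$ each $y$ with estimate at most $-2\Delta$, or every $y$ if $\Delta=\varepsilon_j$. Set $\Delta(y)=\Delta$ for the removed entries.
> 4. Return $p$ and the auditor $(G,\Delta(\cdot),\pi)$, where $\pi$ is the average of the $p^\Delta$.

> **Algorithm 3: Adaptive-DB**
>
> Auditor $0$ has $g$ fresh arms, $\Delta\equiv1$ and uniform $\pi$. Let $w_0=\pi$.
>
> At level $j=1,2,\dots$, try $m=1,2,4,\dots$, repeating each value $b$ times, until an attempt finishes:
>
> 1. Let $\Lambda$ be the full length of Attempt$(j,m)$, including audits. Play $9\Lambda$ duels with both arms drawn from $w_{j-1}$. This is the *prepayment*.
> 2. Run Attempt$(j,m)$, auditing each Self-Play run with auditor $j-1$. Abandon the attempt at the first alarm.
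>
> The finished attempt returns $p_j$ and auditor $j$. Set $w_j\propto\sum_{i=1}^j3^ip_i$.
>
> Stop as soon as $T$ duels have been played.

Theorem 3 is proved in Appendix C.

## 6 Improvements Over Existing Results

### 6.1 Simultaneously Optimal Regret

**Corollary 1.** *Let $1/T\le\alpha\le1/100$. Algorithm 3 attains all the rates below up to logarithms, with probability at least $1-1/T$. In each class, every algorithm suffers a constant multiple of the rate with probability at least $1/15$ on some instance, even if it knows the class.*

| Preferences | Quantile regret |
|---|---|
| Transitive | $\sqrt{T/\alpha}$ |
| Rank $r$, for $4\le r\le\sqrt{\alpha T}$ | $\sqrt{rT/\alpha}$ |
| Population | $\alpha^{-1/3}T^{2/3}$ |

*Proof.* Theorems 1 and 3 give the upper bounds.

For the lower bounds, let $p$ be the empirical distribution of the $2T$ played arms, so that $R_T(y)=TA(y,p)/2$. Apply Theorem 2 with $\varepsilon=\sqrt{D/(\alpha T)}/80$. It gives $Q_T(\alpha)\ge\sqrt{DT/\alpha}/640$ with probability at least $1/15$. Take $D=\lfloor r/2\rfloor-1$ for rank $r$, and $D=\lfloor(\alpha T)^{1/3}\rfloor$ for populations. The transitive lower bound is classical, and a proof is included in Appendix B. ∎

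The bound $\tilde O(\sqrt{KT})$ is vacuous for $K\ge T$. Corollary 1 holds for any number of arms. If none of the three models applies, the last bound in Theorem 1 still guarantees sublinear regret for fixed $\alpha$.

### 6.2 Selection from a Generator

**Corollary 2.** *Let $C\ge100$ and $\varepsilon\le1/132$. For population matrices, consider finding, with probability at least $0.99$, a lottery $p$ such that $A(\rho,p)\le\varepsilon$ for every lottery $\rho\le C\mu$. This requires $\Omega(C/\varepsilon)$ distinct arms and $\Omega(C/\varepsilon^3)$ duels. Algorithm 1 attains both bounds up to powers of $\log(C/\varepsilon)$.*

*Proof.* Define $b$ using $T=(cC/\varepsilon)^2$ for a large constant $c$. Run Algorithm 1 on $N$ sampled arms with $\gamma=\varepsilon/18$ and $\nu=0$. By Lemmas 1 and 2(b) and Theorem 1,
$$\mu(A(\cdot,p)>8\gamma+\tau)\lesssim \frac{b^2}{\tau N}\qquad\text{for }\tau=\gamma,2\gamma,4\gamma,\ldots\le1.$$
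Hence
$$A(\rho,p)\le9\gamma+C\sum_\tau\tau\,\mu(A(\cdot,p)>8\gamma+\tau)\le\frac\varepsilon2+O(Cb^3/N).$$
Take $N$ of order $Cb^3/\varepsilon$.

For the lower bounds, use Theorem 2 with $\alpha=1/C$, accuracy $4\varepsilon$ and $D=\lfloor1/(132\varepsilon)\rfloor$. Let $\rho$ be $\mu$ conditioned on $A(\cdot,p)>\varepsilon$. ∎

For comparison, the bound of Daskalakis et al. (2023), which covers general two-player games with exact payoff queries, is $\tilde O(C^3/\varepsilon^6)$.

## 7 Discussions

With few arms, duels and rewards have the same minimax regret. With many arms, disagreement between users raises the exponent from $1/2$ to $2/3$. The learner can nevertheless discover how many arms its particular matrix requires at only a logarithmic price.

**Future Works.** Our constants and logarithmic factors are large, and we report no experiments. The quantile $\alpha$ is an input, and adapting to it is costly already for rewards (Zhu and Nowak, 2020). The analysis also requires a fixed matrix. We do not know whether $T^{2/3}$ remains achievable when an oblivious adversary chooses the sequence of users.

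## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- N. Ailon, Z. Karnin and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.
- N. Alon. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- A. Balsubramani, Z. Karnin, R. Schapire and M. Zoghi. Instance-dependent regret bounds for dueling bandits. *COLT*, 2016.
- M. Charikar, P. Ramakrishnan and K. Wang. Approximately dominating sets in elections. Preprint, 2025.
- K. Chaudhuri, Y. Freund and D. Hsu. A parameter-free hedging algorithm. *NeurIPS*, 2009.
- C. Daskalakis, N. Golowich, N. Haghtalab and A. Shetty. Smooth Nash equilibria: algorithms and complexity. arXiv:2309.12226, 2023.
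- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- H. Hosseini, D. Mandal and D. Zhang. Inference-time Nash alignment. arXiv:2609.08082, 2026.
- S. Ito, H. Luo, T. Tsuchiya and Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. *COLT*, 2025.
- J. Komiyama, J. Honda, H. Kashima and H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*, 2015.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- A. Roy Chaudhuri and S. Kalyanakrishnan. Quantile-regret minimisation in infinitely many-armed bandits. *UAI*, 2018.
- A. Saha and P. Gaillard. Versatile dueling bandits: best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.
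- Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
- Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.
- Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

## Appendix A: Analysis of Self-Play on a Random Pool

Suppose a duel has independent arms $x\sim q$ and $x'\sim q'$. Put $Y=o\mathbf 1\{x=y\}/q(y)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E e^{\xi Y}\le\exp\big(\xi A(y,q')+\xi^2/q(y)\big)\qquad\text{for }|\xi|\le q(y). \tag{3}$$
Now take $L$ such duels, with $q$ fixed, predictable second lotteries $q'_s$, and $Lq(y)\ge b$. Apply Ville's maximal inequality with $\xi=\pm\sqrt{bq(y)/L}$. Outside a negligible event,
$$\max_{t\le L}\left|\frac1L\sum_{s\le t}\big(Y_s-A(y,q'_s)\big)\right|\le2\sqrt{\frac b{Lq(y)}}. \tag{4}$$

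### A.1 Proof of Lemma 1

We have $q_t(i)\ge2\eta$, $v_t(i)\le2q_t(i)$ and $|\eta\hat g_t(i)|\le1$. Conditionally on the past,
$$\mathbb E\hat g_t(i)=A(i,q_t)+\frac{2\eta}{q_t(i)},\qquad \mathbb E\hat g_t(i)^2\le\frac2{q_t(i)}+2.$$
Thus $W_t=\sum_i\exp(\eta\sum_{s\le t}\hat g_s(i))$ satisfies
$$\mathbb E[W_t/W_{t-1}\mid\text{past}]\le\exp\big(\eta(A(v_t,q_t)+5\gamma)\big).$$
Apply Ville's inequality to this bound, and to (3) with $\xi=-\eta$. Since $\log N\le b$, outside a negligible event we have, for all $i,t$,
$$\sum_{s\le t}\Big(A(i,q_s)+\frac\eta{q_s(i)}\Big)-\frac b\eta\le\sum_{s\le t}\hat g_s(i)\le\sum_{s\le t}A(v_s,q_s)+5\gamma n+\frac{2b}\eta.$$
Skew-symmetry gives
$$A(v_s,q_s)\le\gamma+A(v_s,\nu),\qquad (1-\gamma-|\nu|)A(v_s,\nu)\le A(q_s,\nu)+\gamma/4.$$
Use $3b/\eta\le\gamma n$ and $1-\gamma-|\nu|\ge1/2$ to obtain
$$A(i,u_t)+\frac\eta n\sum_{s\le t}\frac1{q_s(i)}\le8\gamma+2A(u_t,\nu)_+.$$
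This proves (1). At $t=n$, Jensen's inequality gives (2). ∎

### A.2 Proof of Lemma 2

Swap the corresponding entries of $V$ and $V'$ independently with probability $1/2$. This preserves their law and leaves $\mathcal S$ unchanged. For a fixed $Z$, averaging over the swaps gives
$$\mathbb E(3/2)^{|V'\cap Z|-2|V\cap Z|}\le1,$$
because each pair contributes a factor $1$, $2/3$ or $(3/2+4/9)/2$. Hence (a) fails with probability at most $(|\mathcal S|+1)^2(2/3)^B\le e^{-b}$. Here we used $\log_2|\mathcal S|\le d(\gamma)\log_2^2(6T)$.

If (b) fails, fix a violating pair $(u,\theta)$ as a function of $V,G$. By Chebyshev's inequality, with probability at least $1/2$, more than $B$ entries of $V'$ have $A(y,u)>\theta+\gamma$. A separating set contains these entries and misses $V$, contradicting (a). So (b) fails with probability at most $2e^{-b}$. ∎

### A.3 Proof of Theorem 1

Fix $U$, and assume $|U|\ge2$ since the other case is trivial.

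For transitive matrices, the sets $\{A(\cdot,u)>\theta\}$ are nested, so there are at most $|U|+1$ of them. For rank $r$, they have VC dimension at most $r+1$. Sauer's lemma then bounds their number by $(|U|+1)^{r+1}$.

For the remaining cases, it suffices to find a small set $\mathcal F$ of functions approximating every $A(\cdot,u)$ on $U$ within $\varepsilon/2$. The level sets of these functions form an $\varepsilon$-separating family of size at most $|\mathcal F|(|U|+1)$.

For an arbitrary matrix, average $s=O(\varepsilon^{-2}\log(2|U|))$ columns drawn from $u$, using the zero column with probability $1-|u|$. By Hoeffding's inequality, some such average is accurate on all of $U$. There are at most $(|U|+1)^s$ averages.

For populations, we combine the standard dyadic factorization of an order, Maurey's sampling argument, and a perceptron cover as in Zhang (2002).

*Factorization.* Let $\ell=\lceil\log_2|U|\rceil$. Given one order, encode each arm's position by $\ell$ bits, with larger numbers preferred. Using orthonormal vectors $e_w$ indexed by binary strings, set
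$$\phi_y=\sum_{k=1}^\ell(2y_k-1)e_{y_1\dots y_k},\qquad\psi_x=\sum_{k=1}^\ell e_{x_1\dots x_{k-1}(1-x_k)}.$$
Only the first differing bit contributes to $\langle\phi_y,\psi_x\rangle$, which therefore equals $\mathbf 1\{y\succ x\}-\mathbf 1\{x\succ y\}$. Take the direct sum over orders of $U$, weighted by the square roots of their probabilities. This gives
$$A(y,x)=\langle\phi_y,\psi_x\rangle,\qquad\|\phi_y\|^2=\|\psi_x\|^2=\ell.$$

*Sampling.* Let $s=\lceil2\ell/\varepsilon\rceil$ and $z=\sum_xu(x)\psi_x$. The average of $s$ vectors drawn according to $u$, with zero for the missing mass, has mean squared distance at most $\ell/s$ from $z$. Fix an average $z'$ with $\|z-z'\|^2\le\ell/s$.

*Correction.* While some $y$ has $|\langle\phi_y,z-z'\rangle|>\varepsilon/2$, add $\pm\varepsilon\phi_y/(2\ell)$ to $z'$, using the sign of that inner product. Each step decreases $\|z-z'\|^2$ by at least $\varepsilon^2/(4\ell)$. There are thus at most $4\ell^2/(s\varepsilon^2)\le s$ steps.

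The final vector $z'$ has at most $(2|U|+1)^{2s}$ possible values, and $\langle\phi_y,z'\rangle$ approximates $A(y,u)$ as required. Hence $d(\varepsilon)\lesssim1/\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

**Construction.** Let $m=\lfloor1/(100\alpha)\rfloor\ge1/(200\alpha)$ and $\sigma=8\varepsilon\sqrt D$. There are *ordinary* arms $(k,s,i)\in[D]\times\{\pm1\}\times[m]$ and *code* arms $x\in\{\pm1\}^D$. The distribution $\mu$ spreads mass $1/2$ uniformly over each kind.

Independently for each group $k$, with probability $1/2$ choose one of its $2m$ arms uniformly as a *needle*. Let $\theta_k$ be the sign $s$ of that needle, or $0$ if there is none. Let $a$ be the indicator of the needles. Define
$$A(y,y')=\varepsilon(a(y)-a(y'))+\sigma H(y,y'),$$
where $H$ is skew-symmetric, $H(x,(k,s,i))=sx_k$, and $H$ vanishes between arms of the same kind. The rank is at most $2D+2$. All entries are at most $9\varepsilon\sqrt D\le1/2$ in absolute value.

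**Realization by a population.** Ranking needles first, with uniform tie-breaking, realizes $a(y)-a(y')$. A uniform ranking realizes zero.

To realize a multiple of $H$, we use a majority construction in the spirit of Alon (2002). Draw a uniform $\xi\in\{\pm1\}^D$. Give an ordinary arm the label $s\xi_k$. Give a code arm the label $\operatorname{sign}\langle x,\xi\rangle$, using a fair coin at zero. Rank the four blocks by a uniformly random cyclic rotation of
$$\text{code}^+\succ\text{ordinary}^+\succ\text{code}^-\succ\text{ordinary}^-,$$
with uniform order inside each block.

Given the labels, arms of the same kind have margin zero. A code arm's margin over an ordinary arm is half the product of their labels. By symmetry among the coordinates, averaging over $\xi$ gives $\kappa H$, where
$$\kappa=\frac{\mathbb E|\xi_1+\dots+\xi_D|}{2D}\ge\frac1{4\sqrt D}.$$
The last step follows from Hölder's inequality and $\mathbb E(\sum_k\xi_k)^4\le3D^2$. Therefore $A$ is a mixture of rankings when $\varepsilon+\sigma/\kappa\le1$, which holds if $33\varepsilon D\le1$.

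**Every good lottery predicts the signs.** Given the output $p$, let $p(a)$ be its mass on needles. Put
$$v_k=\sum_{s,i}s\,p(k,s,i),\qquad z_k=\sum_xp(x)x_k.$$
Let $\hat\theta_k=\operatorname{sign}z_k$, with value $1$ at zero, and let $W=\#\{k:\theta_k=-\hat\theta_k\}$. We claim that $W\ge D/16$ implies $\mu(A(\cdot,p)>\varepsilon/4)>\alpha$.

Suppose first that $p(a)\ge3/4$. Then $\langle\theta,v\rangle\ge1/2$, so $\|v\|_2\ge1/(2\sqrt D)$. By the Paley–Zygmund inequality and symmetry, at least a $3/32$ fraction of code arms have $\langle x,v\rangle\ge\|v\|_2/2$. These satisfy
$$A(x,p)\ge\frac\sigma{4\sqrt D}-\varepsilon=\varepsilon,$$
and their mass is at least $3/64>\alpha$.

Suppose instead that $p(a)<3/4$. Each group counted by $W$ has a needle $y$ with
$$A(y,p)=\varepsilon(1-p(a))-\sigma\theta_kz_k>\varepsilon/4.$$
These needles have total mass $W/(4mD)\ge1/(64m)>\alpha$. This proves the claim.

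**The signs cannot be predicted.** We follow Assouad's method. For an ordinary arm $y$ in group $k$, let $\mathbb P_y$ be the law of the transcript and output given that $y$ is a needle. Let $\mathbb P_k^0$ be the law given that group $k$ has none. Write $t_y=\mathrm{TV}(\mathbb P_k^0,\mathbb P_y)$. Comparing both possible signs with $\mathbb P_k^0$ gives
$$\Pr(\theta_k=-\hat\theta_k)\ge\frac14\Big(1-\frac1m\sum_{y\text{ in group }k}t_y\Big). \tag{5}$$

Let $n_y$ count the duels involving $y$. Making $y$ a needle changes only these duels, and changes their means by at most $\varepsilon$. All means lie in $[-1/2,1/2]$, so each such duel has KL divergence at most $2\varepsilon^2$. The chain rule and convexity over the other groups give
$$\mathrm{KL}(\mathbb P_k^0\|\mathbb P_y)\le2\varepsilon^2\mathbb E_k^0n_y\le4\varepsilon^2\mathbb En_y.$$
The second inequality holds because group $k$ is empty with probability $1/2$.

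If there are at most $L\le mD/(32\varepsilon^2)$ duels, Pinsker's and Jensen's inequalities bound the average of $t_y$ by $\varepsilon\sqrt{2L/(mD)}\le1/4$. If at most $mD/4$ distinct arms are played, use instead $t_y\le\mathbb P_k^0(n_y>0)\le2\Pr(n_y>0)$. The average is again at most $1/4$.

Under either hypothesis of the theorem, (5) yields $\mathbb EW\ge D/8$. Since $W\le D$, we get $\Pr(W\ge D/16)\ge1/15$. Some fixed matrix has at least this failure probability. ∎

**The transitive case.** Take $D=1$, $\sigma=0$ and $\varepsilon=\sqrt{m/(32T)}$. Let $\hat\theta_1$ be the side on which $p$ puts more mass. By the same calculation, with probability at least $1/8$ there is a needle on the other side. It beats $p$ by at least $\varepsilon/2$ and has mass $1/(4m)>\alpha$. Hence $Q_T(\alpha)\gtrsim\sqrt{T/\alpha}$.

## Appendix C: Regret Analysis of Algorithm 3

Only attempts with $n\le T$ can get past their prepayment. They have $N\le T$, $2^j\le T$ and $j+2\le b$. There are at most $b^2$ of them per level, so at most $b^4$ Self-Play runs are ever started.

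Give each such attempt its own randomness and duel outcomes. Its *free version* is what it would do if never interrupted. Free versions are mutually independent, and the actual attempt follows its free version until stopped.

We discard the negligible events on which Lemma 1 or (4) fails. By (4), estimates at stage $\Delta$ are accurate to within $\Delta$. Consequently, in every attempt at level $j$,
$$A(y,p)\ge-6\Delta\quad\text{for all }y\in S\text{ at the start of stage }\Delta, \tag{6}$$
$$\varepsilon_j\le\Delta(y)\le\max\{\varepsilon_j,-A(y,p)\}\quad\text{for all }y\in G. \tag{7}$$
The returned auditor has $\pi(y)\ge\gamma_j/(b^2N\Delta(y))$, and hence $M\le2b^2n$. In every audit, (4) also gives
$$|Z_t(y)-A(y,u_t)|\le\Delta(y)/16. \tag{8}$$

### C.1 A Large Enough Pool Offsets the Forced Plays

Fix $j$, and write $\gamma=\gamma_j$ and $B=\lceil b^2d(\gamma)\rceil$. Call a free attempt *good* if, in all its runs and at all times $t$,
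$$\mu(A(\cdot,u_t)>11\gamma)\le1/g.$$

**Lemma 3.** *If $m\ge36bB$ and $n\le T$, then Attempt$(j,m)$ is good with probability at least $1/2$.*

*Proof.* Given $V$ and $p$, call a list $G$ *clean* if $A(\cdot,p)\le9\gamma$ on $G$. Put $Y_\Delta=\{y:A(y,p)\ge-6\Delta\}$. Call $G$ *$\Delta$-costly* if some sub-lottery $u$ on $V\cup G$ satisfies
$$A(\cdot,u)\le10\gamma\text{ on }V,\qquad\sum_{y\in G\cap Y_\Delta}A(y,u)_->\frac{bN\Delta}2. \tag{9}$$

**Step 1: it suffices that $G$ is never costly.** At stage $\Delta$, suppose there is a first time $t$ with $2A(u_t,\nu)>\gamma$. This quantity moves by at most $1/n\le\gamma$ per round. Thus (1) gives $A(\cdot,u_t)\le10\gamma$ on $V$. By (6) and the definition of $\nu$, the measure $u_t$ then satisfies (9).

If $G$ is costly for no stage, no such time exists. All runs therefore keep $A(\cdot,u_t)\le10\gamma$ on $V$. Since $4B/N\le1/g$, Lemma 2(b) shows that the attempt is good, outside a negligible event.

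To bound the probability that $G$ is costly, draw an independent list $V'$ of $N$ arms and split it into $m$ batches of size $g$. Given $(V,p)$, each batch has the law of $G$. Work on the event of Lemma 2(a).

By (2) and a separating set, at most $B$ batches are not clean. We will show that, for each $\Delta$, fewer than $8B$ clean batches are $\Delta$-costly. It follows that at most $9bB\le m/4$ batches are costly for some stage. The probability for $G$ is then at most $1/4$ plus a negligible term, proving the lemma.

**Step 2: combine the witnesses.** Suppose $G_1,\dots,G_{8B}$ are clean and $\Delta$-costly, with witnesses $u^1,\dots,u^{8B}$. For $J\subseteq[8B]$, put
$$u^J=\frac1{8B}\sum_{l\in J}u^l.$$
Then $A(\cdot,u^J)\le10\gamma$ on $V$. By Lemma 2(a), at most $B$ entries of $V'$ have $A(y,u^J)>11\gamma$.

Call $l$ *calm for $J$* if $A(\cdot,u^{J\setminus\{l\}})\le11\gamma$ on $G_l$. For every $J$, at most $B$ indices outside $J$ are not calm. For uniformly random $J$, whether $l$ is calm is independent of whether $l\in J$. Therefore
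$$\mathbb E\#\{l\in J:l\text{ calm}\}=\mathbb E\#\{l\notin J:l\text{ calm}\}\ge4B-B=3B.$$
Fix $J$ with at least $3B$ calm members, and set $f(y)=(11\gamma-A(y,u^J))_+\le2$. If $l\in J$ is calm, then $f(y)\ge A(y,u^l)_-/(8B)$ on $G_l$. Hence
$$\sum_{y\in G_l\cap Y_\Delta}f(y)>\frac{bN\Delta}{16B}. \tag{10}$$

**Step 3: $f$ is small on the pool.** We have $A(\cdot,p)\le9\gamma$ on the support of $u^J$. Skew-symmetry gives
$$\sum_{i\in V}p(i)f(i)=11\gamma+A(u^J,p)\le20\gamma.$$
Let $V_0=\{i\in V:A(i,p)>-6\Delta-2\gamma\}$. Since $\Delta\ge100\gamma$, inequality (2) gives $p(i)\ge\gamma/(14N\Delta)$ on $V_0$. Thus
$$\sum_{i\in V_0}f(i)\le280N\Delta. \tag{11}$$

**Step 4: transfer to $V'$.** Fix $\tau\ge\Delta$. Let $S_1$ be a separating set for $p$ at threshold $-6\Delta-2\gamma$. Let $S_2$ be one for $u^J$ at threshold $11\gamma-\tau$.

The set $S_1\setminus S_2$ contains every $y\in V'\cap Y_\Delta$ with $f(y)\ge\tau$. Its entries in $V$ belong to $V_0$ and have $f\ge\tau-\gamma\ge\tau/2$. Lemma 2(a) and (11) yield
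$$\#\{y\in V'\cap Y_\Delta:f(y)\ge\tau\}\le\frac{1120N\Delta}\tau+B.$$
Delete the $B$ entries of $V'\cap Y_\Delta$ with the largest values of $f$. Integrating over $\tau$, the remaining values sum to at most
$$N\Delta\big(1+1120\log(2/\Delta)\big).$$
At least $2B$ of the batches in (10) are untouched by the deletion, so the same sum exceeds $bN\Delta/8$. Since $\Delta\ge1/T$, this is a contradiction when $c_0$ is large. ∎

### C.2 The Audits Are Reliable

Define $h_0\equiv1$ and $h_j(y)=\max\{\varepsilon_j,-A(y,p_j)\}$.

An attempt's list $G$ is independent of its own lottery $p$ and of all other free attempts, jointly. The list of auditor $0$ is likewise independent of all free attempts. For a set $F$ determined by these other objects, Chernoff's bounds show that both events
$$\{\mu(F)\le1/g,\ |G\cap F|>b\},\qquad\{\mu(F)>8b/g,\ |G\cap F|\le b\}$$
are negligible. We apply this to the two sets used below, with a union bound over all pairs of attempts, all runs and all times. The conclusions then hold for whichever auditor is selected.

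**Good attempts raise no alarm.** Take $F=\{A(\cdot,u_t)>11\gamma_j\}$. By (7), auditor $j-1$ has $\Delta(y)/16\ge\varepsilon_{j-1}/16\ge11\gamma_j$. By (8), only entries of $F$ can count towards an alarm. For a good attempt there are at most $b$ such entries.

**Passing an audit certifies the play.** Take $F=\{y:A(y,u_t)>h_{j-1}(y)/4\}$. By (7) and (8), every entry of $G\cap F$ counts towards an alarm. So if round $t$ of a level-$j$ run passes its audit, then
$$A(y,u_t)\le h_{j-1}(y)/4 \tag{12}$$
outside a set of $\mu$-mass at most $8b/g$.

For each run, take this exceptional set at its last passed round. Their union $E$ has mass at most $8b^5/g\le\alpha/2$.

### C.3 Level $j$ Costs at Most $3\varepsilon_j$ per Duel

Fix $y\notin E$ and omit it from the notation $h_i$. We first bound the conditional-mean regret, in which a draw from a lottery $q$ contributes $A(y,q)/4$.

Let $a_i=A(y,p_i)$. By (12), $(a_i)_+\le h_{i-1}/4$, so
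$$h_i\le\varepsilon_i-a_i+h_{i-1}/4.$$
Multiply by $3^{i-j}$ and sum over $1\le i\le j$. Using $h_0=\varepsilon_0$, we obtain
$$\sum_{i=1}^j3^{i-j}a_i\le3\varepsilon_j-h_j-h_{j-1}/12.$$
The weights on the left sum to a number in $[1,3/2]$. Therefore
$$A(y,w_j)\le3\varepsilon_j-(h_j+h_{j-1})/18\qquad(j\ge1). \tag{13}$$

Consider an attempt at level $j\ge2$, and put $\bar h=h_{j-1}+h_{j-2}$. By (13), each prepayment duel contributes at most $3\varepsilon_j-\bar h/36$. A complete prepayment thus contributes at most $27\Lambda\varepsilon_j-\Lambda\bar h/4$.

The attempt itself contains three kinds of draws.

- In round $t$ of a run, $q_t$ is used $2+k$ times. Apply (12) at the last passed round and allow one further round. The sum of $A(y,q_t)$ over these draws is at most $(2+k)(nh_{j-1}/4+1)\le(2+k)n\bar h/2$, because $nh_{j-1}\ge4$.
- The auditor's $\pi$ averages outputs of completed level-$(j-1)$ runs. So $A(y,\pi)\le h_{j-2}/4$.
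- Estimation duels use outputs $q$ of completed level-$j$ runs. These satisfy $A(y,q)\le h_{j-1}/4$.

A full attempt has $2\Lambda$ draws. The attempt therefore contributes at most $\Lambda\bar h/4$, wherever it stops, and the prepayment cancels this amount.

Thus the conditional-mean regret at level $j$ is at most $3\varepsilon_jT_j$, where $T_j$ is the number of duels played at that level. This remains true if the horizon interrupts a prepayment, and it is trivial for $j=1$.

### C.4 Completing the Proof of Theorem 3

At level $j$, let $m^*$ be the least power of two that is at least $36b\lceil b^2d(\gamma_j)\rceil$.

If the attempts with $m=m^*$ have $n\le T$, Lemma 3 shows that one of these $b$ independent attempts is good, outside a negligible event. That attempt raises no alarm. If they have $n>T$, the algorithm cannot get past their first prepayment. In both cases it never uses $m>m^*$.

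Each attempt, with its prepayment, lasts at most $10\Lambda$ duels. Here $\Lambda\le b(2n+M)+b^2n$, where $M$ is the length of the previous auditor. That length is at most $2b^2$ times the run length of the attempt that built it, or $2^{10}bg$ for auditor $0$. Since $d$ is nonincreasing,
$$T_j=\tilde O\big(4^jd(\gamma_j)/\alpha\big).$$

Fix $\varepsilon\in(0,1]$. Levels with $\gamma_j\ge\varepsilon$ contribute $\tilde O(d(\varepsilon)/(\alpha\varepsilon))$ to $\sum_j3\varepsilon_jT_j$. All other levels have $\varepsilon_j<100\varepsilon$, so they contribute at most $300\varepsilon T$.

Finally, for each fixed $y$, Azuma's inequality shows that $R_T(y)$ exceeds its conditional-mean version by more than $\sqrt{2bT}$ with probability at most $e^{-b}$. By Markov's inequality and $\alpha\ge1/T$, these arms have $\mu$-mass at most $\alpha/2$, outside a negligible event. Adding $E$, we conclude that
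$$Q_T(\alpha)\le300\varepsilon T+\tilde O\Big(\frac{d(\varepsilon)}{\alpha\varepsilon}\Big)+\sqrt{2bT}$$
simultaneously for all $\varepsilon$. The last term is absorbed because $\varepsilon T+1/\varepsilon\ge2\sqrt T$. ∎
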